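# Homology of Spaces of Bounded-Curvature Paths on Surfaces via Abnormal Extremals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible paths of the Markov–Dubins problem have prescribed endpoints, prescribed end tangents and a bound $a$ on their curvature. We study the space of these paths, with strict bound, on an arbitrary complete oriented Riemannian surface. For almost all end data, almost every $\Lambda>0$ and all sufficiently large $a$, we compute its integral homology in degrees up to $a\Lambda/2$. It is the homology of the space of all regular paths, plus one copy of $\mathbb Z$ for each geodesic of length $L<\Lambda$ between the endpoints that makes acute angles with both tangents and satisfies a condition on $aL$. This condition holds for a set of $a$ of positive density. The copy lies in degree $\lfloor aL/2\rfloor-1-n$, where $n$ is the Morse index of the geodesic. Under two further assumptions, we obtain the homotopy type in the same range. For free end tangents, we construct a metric on the two-sphere for which the Betti numbers grow exponentially at every fixed large $a$. The main tool is a Morse theory whose critical points are the abnormal extremals.

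**Key words.** Markov–Dubins path, Bounded curvature, Abnormal extremal, Bang–bang control, Morse theory, Length spectrum.

**AMS subject classifications.** Primary 58D10, 49K15. Secondary 53C22, 58E05.

## 1 Introduction

The study of paths of bounded curvature began with Markov's work on railway tracks in 1889 [12]. Dubins found the shortest such paths in the plane in 1957 [6]. In 1961 he turned to the set of all feasible paths, and showed that two of them can be regularly homotopic without being homotopic under the curvature bound [7]. Without the bound, Smale's theorem [19] identifies the space of regular paths with a path space of the unit tangent bundle. The question is what topology the bound adds.

The known answers concern constant curvature. In the plane, the components were determined by Saldanha and Zühlke [16] and by Ayala and Rubinstein [4], and for free end tangents by Ayala [3]. Saldanha and Zühlke proved that on a flat surface each component is contractible or a homotopy sphere [17], and they treated some hyperbolic cases [18]. On the round sphere, components were counted by Little [10] and by Saldanha and Zühlke [15], and Saldanha found the homotopy type for locally convex paths [14]. Zhou [20] constructed an additional homology class under certain conditions on the end data. It is conjectured in [15], for closed curves on the round sphere, that the bound adds a wedge of spheres. We know of no computation of the higher homology for a metric of variable curvature.

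Our starting point is Kaya's analysis [8] of the *abnormal* solutions of the planar problem. He shows that their interior arcs are half circles, and that one with two switchings can be perturbed into a shorter path. Long abnormal extremals therefore play no part in minimizing length. They are, however, the critical points of the maximum of the curvature, viewed as a function on paths of free length. The feasible sets are the sublevel sets of this function. (For its minimizers at fixed length, see [9].)

In the present paper, we develop the Morse theory of this function on an arbitrary complete oriented surface. For a large bound $a$, an abnormal extremal is a chain of nearly semicircular arcs along a geodesic $c$. If it has $l$ switchings, its index is $l-1-\operatorname{ind}c$ (Lemma 5). The function is not proper, and we overcome this by applying a two-switching perturbation on many disjoint subarcs (Lemma 6 and Proposition 1).

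The main result (Theorem 1) gives the homology of the feasible set, for generic end data and large $a$, in any range of degrees proportional to $a$. Every geodesic that makes acute angles with the end tangents contributes its own class, for a set of $a$ of positive density. This contrasts with the ordinary path space, in whose homology geodesics can cancel each other. We deduce the sharp range in which Smale's theorem survives a large curvature bound (Corollary 1). We also deduce that the added homology determines the lengths and indices of these geodesics (Corollary 2).

If each of the geodesics concerned has a point that lies on none of the others, and $a$ stays away from the critical values, the added classes split off as a wedge of spheres in the same range (Theorem 2). Finally, for free end tangents and a suitable metric on $S^2$, the Betti numbers grow exponentially with the degree at fixed large $a$ (Theorem 3). Without the curvature bound they are bounded.

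The paper is organized as follows. Section 2 sets up the problem. Section 3 describes the abnormal extremals, and Section 4 contains the Morse theory. The main theorems are proved in Section 5 and the exponential growth in Section 6. Section 7 concludes.

## 2 The Feasible Set

Let $M$ be a smooth, complete, oriented Riemannian surface with Gauss curvature $K$. On its unit tangent bundle $UM$, let $X$ generate the geodesic flow $G_t$, and let $V$ generate the rotations $R_\theta$ of the fibres. With $W=[V,X]$, one has $[V,W]=-X$ and $[X,W]=KV$. The unit tangent $\xi$ of a path of signed curvature $\kappa$ satisfies
$$\dot\xi=X+\kappa V.\tag{1}$$

Fix points $x\ne y$ and unit vectors $u\in U_xM$, $v\in U_yM$. For $0<a\le\infty$, let $F_a$ be the space of constant-speed $C^2$ paths $[0,1]\to M$ from $u$ to $v$ with $|\kappa|<a$, in the $C^2$ topology. By [19], $F_\infty$ is weakly equivalent to the space of all paths from $u$ to $v$ in $UM$.

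For a geodesic $c$ from $x$ to $y$, let $L(c)$ be its length and $\operatorname{ind}c$ its Morse index. Let $\theta_0$ and $\theta_1$ be the angles from its initial and final tangents to $u$ and $v$, and put $s_i=\sin\theta_i$. We call $c$ *forward* if $|\theta_0|,|\theta_1|<\pi/2$. The end data are *generic* if:

* **(G1)** $y$ is not conjugate to $x$ along any geodesic;
* **(G2)** the geodesics from $x$ to $y$ have distinct lengths;
* **(G3)** for each of them, the numbers $|s_0|$, $|s_1|$ and $1$ are distinct.

Almost all end data are generic. Condition (G1) holds almost everywhere by Sard's theorem, and leaves finitely many geodesics of bounded length. Two distinct geodesics of equal length arrive in different directions, so the difference of their lengths has nonzero gradient in $y$. This gives (G2). Condition (G3) then excludes a null set of directions.

An *arc* is a solution of (1) on an interval $[0,T]$, $T>0$, with bounded measurable $\kappa$. A *pair* $(b,\gamma)$ consists of an arc and a number $b\ge\|\kappa\|_\infty$. We topologize pairs by $b$, the initial state, $T$, and the control rescaled to $[0,1]$, with the weak-$*$ topology on controls.

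We use two standard facts about control-affine systems. The pairs for which $b$, the initial state and $T$ lie in given compact sets form a compact metrizable space. The end state $E$ is continuous, and so are its derivatives along finite-dimensional families of variations.

Given a covector $\lambda$ at the end state, let $p(t)$ be the adjoint solution. Put $p_X=\langle p,X\rangle$, $p_W=\langle p,W\rangle$ and $z=\langle p,V\rangle$. Then
$$\langle\lambda,\delta E\rangle=\int_0^T z\,\delta\kappa\,dt+\frac{\delta T}{T}\int_0^T(p_X+\kappa z)\,dt,\tag{2}$$
$$\dot z=-p_W,\qquad \dot p_W=Kz-\kappa p_X,\qquad \dot p_X=\kappa p_W.\tag{3}$$

Let $Y_a$ be the space of pairs from $u$ to $v$ with $b<a$.

**Lemma 1 (Correction of the End State).** *Near a compact set of pairs, any sufficiently small change of the end state can be realized by changing $T$ and adding a smooth function to $\kappa$. This correction depends continuously on the data, in the uniform norm, and vanishes when no change is asked for. The map $F_a\to Y_a$, $\gamma\mapsto(\|\kappa\|_\infty,\gamma)$, is a weak equivalence.*

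*Proof.* If (2) vanishes for all $\delta T$ and all smooth $\delta\kappa$, then $z\equiv0$. By (3), $p_W\equiv0$ and $p_X$ is constant, and by (2) this constant is zero. Thus $dE$ is onto. By compactness, one finite-dimensional space of smooth variations suffices throughout the given set. The implicit function theorem, with a continuous right inverse of $dE$, gives the correction.

Given a compact family in $Y_a$, raise $b$ to a larger constant below $a$. Mollify the controls, correct the end states, and then lower $b$ to $\|\kappa\|_\infty$. This deforms the family into $F_a$. On a subfamily that comes from $F_a$, the underlying paths move continuously in $F_a$, and the allowed values of $b$ form an interval. Hence the relative homotopy groups vanish. $\square$

## 3 Abnormal Extremals

### 3.1 Bang–bang arcs

A pair $(b,\gamma)$ with $b>0$ is *abnormal* if, for some $\lambda\ne0$,
$$\kappa=-b\operatorname{sgn}z\ \text{ wherever } z\neq0,\qquad p_X+\kappa z\equiv0.$$
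This is the maximum principle with zero cost multiplier; see [5] for extremals on surfaces. By (3), the switching function $z$ is a nonzero solution of
$$\ddot z+(b^2+K)z=0.\tag{4}$$
For $K=0$, this is the abnormal phase portrait of [8]. The zeros of $z$ are simple, so the control is bang–bang.

An abnormal pair is *regular* if it has $l\ge1$ switchings and $z\ne0$ at both ends. The derivative of $E$ with respect to the lengths of its $l+1$ bang arcs then has image $\ker\lambda$, because $X\pm bV$ are independent at a switching. With $w=\kappa/b$ held fixed,
$$\langle\lambda,\partial_bE\rangle=-\int_0^T|z|\,dt<0.\tag{5}$$
So the nearby bang–bang pairs with $l$ switchings and the same end states form a manifold $\mathcal B$ of dimension $l-1$. The given pair is a critical point of $b$ on $\mathcal B$.

We call the pair *nondegenerate* if it is regular and this critical point is nondegenerate. Its *index* is the index of the critical point. The covector of a regular pair is unique up to scale, so nearby abnormal pairs are regular, with the same number of switchings. In particular, nondegenerate pairs are isolated among the abnormal pairs with the same end states.

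**Lemma 2 (Descent).** *Let $P$ be a compact set of pairs with $b>0$, none of them abnormal. There is a deformation $D_s$, $0\le s\le s_*$, of the space of pairs, with $D_0=\mathrm{id}$, which preserves both end states, never raises $b$, and lowers $b$ by at least $s$ on $P$.*

*Proof.* At a point of $P$, consider the variations $(\delta T,\tilde w-w)$ with $|\tilde w|\le1$. Their images under $dE$ generate the whole tangent space as a convex cone. Otherwise some $\lambda\ne0$ is nonnegative on them. Then (2) gives $\kappa=-b\operatorname{sgn}z$. The function $p_X-b|z|$ is constant by (3) and has zero integral by (2), so the pair is abnormal.

Choose finitely many such variations whose images span, and which have a combination with strictly positive coefficients equal to $\partial_bE$. For all nearby pairs and small $s\ge0$, the implicit function theorem compensates the change from $b$ to $b-s$ by these variations, with nonnegative coefficients of size $O(s)$. The new $w$ is a convex combination of admissible ones. Compose finitely many of these local deformations, with $s$ multiplied by cutoff functions. $\square$

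The next lemma is a homotopical version of the reduction to switching times used in [1, 2].

**Lemma 3 (Reduction to Switching Times).** *Near a regular abnormal pair, the pairs with the same end states form a product $S\times B$. Here $S$ is a convex neighbourhood of a point $\nu^*$ in a compact convex set, and $\{\nu^*\}\times B$ is a neighbourhood in $\mathcal B$. The function $b$ does not increase when $\nu\in S$ moves along the segment towards $\nu^*$. The same holds for nearby end states, on which $b(\nu^*,\cdot)$ depends smoothly.*

*Proof.* Cut $[0,T]$, at fixed fractions of $T$, into $l$ windows, each containing one switching of the given pair in its interior. Write $X_\pm=X\pm bV$. For a nearby pair, let $\alpha_j^\pm>0$ be the integral of $(1\pm w)/2$ over window $j$. On this window use the time $\tau\in[0,1]$ given by
$$d\tau=\Big(\frac{1+w}{4\alpha_j^+}+\frac{1-w}{4\alpha_j^-}\Big)dt.$$
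Equation (1) becomes
$$\frac{d\xi}{d\tau}=\alpha_j^+(1+\nu_j)X_++\alpha_j^-(1-\nu_j)X_-,\qquad |\nu_j|\le1,\qquad\int_0^1\nu_j\,d\tau=0.$$
Thus $\nu=(\nu_j)$ and the numbers $b,T,\alpha_1^+,\dots,\alpha_l^+$ are coordinates. The bang–bang pairs correspond to $\nu_j^*=\pm\operatorname{sgn}(\tau-\frac12)$. By (5), the end condition can be solved for $b$ and two more of these numbers. The other $l-1$ numbers are the coordinates on $B$.

Let $\zeta_j(\tau)$ be the vector $\alpha_j^+X_+-\alpha_j^-X_-$, transported to the end state by the linearized flow. Its derivative is the transport of $-2\alpha_j^+\alpha_j^-[X_+,X_-]$, an expression in which $\nu_j$ does not appear. Hence $\zeta_j$ depends continuously on the pair in the $C^1$ norm.

Move $\nu$ towards $\nu^*$, with the numerical coordinates fixed. Since $\nu_j^*-\nu_j$ has mean zero, the end state has velocity
$$\dot E=\sum_j\int_0^1\big(\zeta_j(\tau)-\zeta_j(\tfrac12)\big)(\nu_j^*-\nu_j)\,d\tau.$$
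Put $I=\sum_j\int_0^1|\tau-\frac12|\,|\nu_j^*-\nu_j|\,d\tau$, so that $|\dot E|\le CI$.

At the given pair, $\langle\lambda,\zeta_j\rangle$ is a positive multiple of $z$ on each half of the window. It thus has the sign of $-\nu_j^*$, and its only zero is a simple one at $\frac12$. Also, $(\nu_j^*-\nu_j)\nu_j^*\ge0$. By the $C^1$ continuity, $\langle\lambda,\dot E\rangle\le-I/C$ on a neighbourhood, where $\lambda$ is held constant in a chart.

Restoring the end state changes $b$ and the two other numbers at rate $O(I)$. The derivatives of $\langle\lambda,E\rangle$ in those two numbers vanish at the given pair. Therefore
$$|\langle\lambda,\partial_bE\rangle|\,\dot b=\langle\lambda,\dot E\rangle+o(1)I\le0$$
on a small enough neighbourhood. The estimates are uniform for nearby end states. $\square$

### 3.2 Large curvature bound

Put $\rho=1/a$. For $\varepsilon=\pm1$, let $C^\varepsilon_\sigma$ be the flow of $\rho X+\varepsilon V$. It traces an arc of curvature $\varepsilon a$ and length $\rho\sigma$.

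Suppose an abnormal pair with bound $a$ switches at the state $\xi$ to an arc of sign $\varepsilon$. We record this switching by the vector $R_{\varepsilon\pi/2}\xi$. By (4), it determines the record of the next switching, through a map $\Phi^\varepsilon_\rho$ of $UM$.

**Lemma 4 (Half-Turn Map).** *On compact sets, $\Phi_\rho^\varepsilon=G_{2\rho}+O(\rho^3)$ in the $C^1$ norm.*

*Proof.* In the time $\sigma$, equation (4) reads $z''+(1+\rho^2K)z=0$. So $\Phi^\varepsilon_\rho$ is jointly smooth in the state and in $\rho$, up to $\rho=0$. By Taylor's formula, it suffices to prove the estimate pointwise.

In constant curvature, the arc between two switchings is half of a circle of radius $r=\rho+O(\rho^3)$, and $\Phi_\rho^\varepsilon=G_{2r}$. In general, use normal coordinates at the starting point, and compare with the constant-curvature metric that has the same $K$ there. At distance $O(\rho)$, the metrics differ by $O(\rho^3)$, their Christoffel symbols by $O(\rho^2)$, and their curvatures by $O(\rho)$. Hence both the states and the switching values of $\sigma$ differ by $O(\rho^3)$. $\square$

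We shall need to rotate the final direction. In the next lemma, $v'\in U_yM$ is arbitrary, and $\theta_1$ and $s_1$ refer to $v'$.

**Lemma 5 (Abnormal Extremals Follow Geodesics).** *Let $(u,v)$ be generic and fix $\Lambda^*>0$. The following hold for large $a$.*

*(a) Every abnormal pair $(a,\gamma)$ from $u$ to $v'$ of length at most $\Lambda^*$ follows, within $O(1/a)$, a geodesic $c$ from $x$ to $y$ with $L(c)\le\Lambda^*$, $|\theta_0|<\pi/2$ and $|\theta_1|\le\pi/2+O(1/a)$. If the pair has $l$ switchings and first sign $\varepsilon$, then*
$$aL(c)=2l-\varepsilon\big(s_0-(-1)^ls_1\big)+O(1/a).\tag{6}$$

*(b) If $c$ is forward, then for each large $l$ and each $\varepsilon$, exactly one abnormal pair from $u$ to $v$ follows $c$.*

*(c) For each $l$, only finitely many $(a,v')$ give a pair in (a) that is not regular. The regular pairs in (a) are nondegenerate, of index $l-1-\operatorname{ind}c$.*

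*Proof.* *Shooting.* Let $\rho\sigma_0$ and $\rho\sigma_1$ be the lengths of the first and last bang arcs, so that $0\le\sigma_i\le\pi+O(\rho^2)$. Put $t=2l\rho$ and $\varepsilon'=(-1)^l\varepsilon$. The length of the pair is $\pi t/2+O(\rho)$. Hence $t$ stays in a compact subset of $(0,\Lambda^*)$, and $l$ is comparable to $a$.

For fixed $l$ and $\varepsilon$, the end state is a smooth function of $(\sigma_0,t,\sigma_1)$:
$$\mathcal E=C^{\varepsilon'}_{\sigma_1}\,R_{-\varepsilon'\pi/2}\;\Phi_\rho^{-\varepsilon'}\cdots\Phi_\rho^{-\varepsilon}\;R_{-\varepsilon\pi/2}\,C^\varepsilon_{\sigma_0}u.$$
By Lemma 4 and the discrete Gronwall inequality, the product of the $l-1$ half-turn maps is $G_{2\rho(l-1)}+O(\rho^2)$ in $C^1$. Thus $\mathcal E$ is within $O(\rho)$, in $C^1$, of
$$R_{\varepsilon'(\sigma_1-\pi/2)}\,G_t\,R_{\varepsilon(\sigma_0-\pi/2)}\,u.$$

The preimages of $v'$ under this limit map correspond to the geodesics from $x$ to $y$ with
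$$L(c)=t,\qquad\theta_0=\varepsilon(\pi/2-\sigma_0),\qquad\theta_1=\varepsilon'(\sigma_1-\pi/2).$$
By (G1), the limit map is a local diffeomorphism there. Compactness and the inverse function theorem give (b) and the first assertion of (a), where (G3) excludes $|\theta_0|=\pi/2$.

The first bang arc advances in the direction of $c$ by $\rho(1-\varepsilon s_0)+O(\rho^2)$. The last advances by $\rho(1+\varepsilon's_1)+O(\rho^2)$. Up to $O(\rho^2)$, the first and last switching points are joined by a geodesic near $c$ of length $2\rho(l-1)$. The first variation formula for length now gives (6).

A pair that is not regular ends at a zero of $z$. Counting this zero as a switching, we have $\sigma_1=0$. By (G1), the condition of ending at $y$ then determines $(\sigma_0,t)$ uniquely near each geodesic. This proves the first assertion of (c).

*Nondegeneracy.* Let $\ell\in\mathbb R^{l+1}$ be the lengths of the bang arcs. Let $\mathcal C$ be the set of $(\ell,b,[\lambda])$ with $\lambda\circ\partial_\ell E=0$. Its equations say that $p_X=z=0$ at the first switching and that $z=0$ at the others. The first two determine $[\lambda]$. Since $\dot z\ne0$, the rest determine the later switching times one after another. So $\mathcal C$ is cut out transversally, it has coordinates $(\sigma_0,t,\sigma_1)$, and $E|_{\mathcal C}=\mathcal E$.

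A null vector $\delta\ell$ of the Hessian of $b$ on $\mathcal B$ satisfies
$$\partial_\ell E\,\delta\ell=0,\qquad \lambda\circ\partial^2_\ell E(\delta\ell,\cdot)+\delta\lambda\circ\partial_\ell E=0$$
for some $\delta\lambda$. Then $(\delta\ell,0,\delta\lambda)$ is tangent to $\mathcal C$ and lies in $\ker d\mathcal E=0$.

*Index.* Pull the metric back to a strip along $c$ in Fermi coordinates. It takes the form $dn^2+f(t,n)^2dt^2$, with $f=1-K(t)n^2/2+O(n^3)$. Deform $f$ through
$$(1-s)f+s-k_sn^2/2,\qquad 0\le s\le1.$$
The curvature along the axis becomes $K_s=(1-s)K+k_s$. The Dirichlet eigenvalues of $-d^2/dt^2-K_s$ are simple. We can therefore choose the constants $k_s$ continuously, with $k_0=0$, so that zero is never an eigenvalue. Then deform $f$, keeping its $2$-jet along the axis, to constant curvature $k_1$.

Throughout this compact family, the axis is a geodesic of index $\operatorname{ind}c$ with nonconjugate ends. So for large $l$ the abnormal pair persists and stays nondegenerate. We may thus compute its index in constant curvature.

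There, a point of $\mathcal B$ is a chain of tangent circles of a common radius $r$. Their centres $P_0(r),P_1,\dots,P_{l-1},P_l(r)$ form a polygon with all sides equal to $2r$. The polygon of the abnormal pair is a geodesic, and the tangent space of $\mathcal B$ consists of the normal displacements of its interior vertices.

Let $\mathcal L(P,r)$ be the length of the polygon. On $\mathcal B$ we have $\mathcal L=2lr$. At the abnormal pair, $\partial_P\mathcal L=0$ and $|\partial_r\mathcal L|\le2$. Hence, on the tangent space,
$$(2l-\partial_r\mathcal L)\operatorname{Hess}r=\operatorname{Hess}_P\mathcal L.$$
The right side is the index form on broken Jacobi fields. For large $l$, its index is $\operatorname{ind}c$ [13, §15]. Since $b$ is a decreasing function of $r$, the index of $b$ is $l-1-\operatorname{ind}c$. $\square$

## 4 Morse Theory of the Curvature Bound

Fix $\Lambda^*>0$. In this section, "large $a$" depends only on the metric in the ball $\Omega$ of radius $\Lambda^*+2$ about $y$. A pair $(b,\gamma)$ has *slack $\delta$* if $|\kappa|\le b-\delta$ on some subarc of length $\delta$. This is a closed condition, and a pair with positive slack is not abnormal.

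**Lemma 6 (Creating Slack).** *Let $a$ be large and $\eta>0$. There is $\delta>0$ with the following property. Every pair $(b,\gamma)$ in $\Omega$ with $|b-a|\le1$ and length $4\pi/a$ can be deformed into a pair with slack $\delta$. During the deformation, $b$ and the end states are fixed and the length changes by less than $\eta$.*

The deformation is not claimed to depend continuously on the pair.

*Proof.* By compactness, it suffices to find $\delta$ for a neighbourhood of each such pair. If the pair is not abnormal, apply Lemma 2 and then restore the original value of $b$.

If it is abnormal, it contains a subarc with two switchings whose first and last bang arcs have length $\pi/(2b)$. Consider this configuration first in the plane, where its ends are $(0,0)$ and $(4/b,0)$ with horizontal tangents. The nearby chains of three circles of radius $r$ have centres $(0,r)$, $(2/b,r+h)$ and $(4/b,r)$, where
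$$r^2=b^{-2}+h^2/4.$$
So the curvature $1/r$ has a nondegenerate maximum on the one-dimensional manifold $\mathcal B$. The same holds on $M$ for large $a$, because the metric rescaled by $b$ is smoothly close to the flat one.

Given a nearby pair, first move the corresponding subarc to $\mathcal B$, using Lemma 3. Then move it a fixed small distance along $\mathcal B$, in a direction in which the bound does not increase. By strict concavity, the bound on the subarc drops by a uniform amount. $\square$

**Proposition 1 (Cell Attachment).** *Let $a$ be large and suppose that $T_k:=4\pi(k+3)/a\le\Lambda^*$. Assume that all abnormal pairs $(a,\gamma)$ from $u$ to $v$ of length at most $T_k$ are nondegenerate. Then, for $a'<a<a''$ close enough to $a$, the inclusion $F_{a'}\subset F_{a''}$ extends to a $(k+1)$-connected map from $F_{a'}$ with one cell attached for each of these pairs. The dimension of the cell is the index of the pair.*

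*Proof.* By Lemma 1, we may work in $Y_{a''}$. The pairs in question are isolated, hence finite in number. By compactness, choose $\eta\in(0,\frac14)$ so that there is no other abnormal pair from $u$ to $v$ with $|b-a|\le\eta$ and length at most $T_k+4\eta$.

Around these pairs take disjoint open product neighbourhoods $S\times B$ as in Lemma 3, with $B$ a ball in Morse coordinates. Take two sizes, with unions $N_0$ and $N_1$, so that $\overline{N_0}\subset N_1\subset\{T<T_k+\eta\}$. Put
$$A_i=Y_{a'}\cup(N_i\cap Y_{a''}).$$

Consider the neighbourhood of a pair of index $m$. By Lemma 3 and the Morse lemma, its intersection with $Y_{a''}$ is contractible. For $a'$ close to $a$, its intersection with $Y_{a'}$ is homotopy equivalent to $S^{m-1}$, which is empty if $m=0$. Hence $A_i$ is weakly equivalent to $Y_{a'}$ with the stated cells attached, and $A_0\to A_1$ is a weak equivalence.

It remains to prove the following, for $a',a''$ close to $a$. A family in $Y_{a''}$, parameterized by a disc of dimension at most $k+1$ and with boundary in $A_0$, can be deformed into $A_1$ while its boundary stays in $A_1$.

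*Step 1: creating slack in long paths.* Raise $b$ throughout the family by a small constant. This is possible because $A_0$ and $Y_{a''}$ are open, and it leaves room for small corrections.

Let $Q$ be the compact set of parameters at which $b\ge a'$ and $T\ge T_k+2\eta$. For parameters near $Q$, divide the final part of the path into $k+2$ blocks of length $4\pi/a$. Apply Lemma 6 to each block, with the unraised bound and with tolerance $\eta/(k+3)$. The resulting $\delta$ does not depend on the family.

For $q\in Q$, the deformation of any one block extends continuously to the parameters near $q$. Indeed, first interpolate linearly from the nearby control to the control at $q$, and then follow the deformation chosen at $q$. Throughout, restore the end state of the block by Lemma 1. On a small enough neighbourhood, the corrections respect the raised bound and the result has slack $\delta/2$.

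Triangulate the disc finely. The open stars of the vertices of the barycentric subdivision fall into at most $k+2$ classes, according to the dimension of the original simplex. Stars in the same class are disjoint. On each star of class $j$ that meets $Q$, deform block $j$, using a cutoff function supported in that star. Choose the cutoffs so that at each point of $Q$ at least one of them equals $1$.

Different blocks do not interfere, so this is a continuous deformation. It preserves $b$ and changes lengths by less than $\eta$. It does not move paths with $T\le T_k+\eta$.

*Step 2: descent.* Call the last part of a path, of length $\min(T,T_k+4\eta)$, its *tail*. Let $P$ be the set of pairs that end at $v$, have $|b-a|\le\eta$ and length at most $T_k+4\eta$, and satisfy one of two conditions:

* the pair has slack $\delta/2$;
* the pair starts at $u$ and lies outside $N_0$.

The set $P$ is compact, contains no abnormal pair, and does not depend on the family. After Step 1, each member with $b\ge a'$ either lies in $N_0$ or has its tail in $P$.

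Take $D_s$ from Lemma 2, with $s>0$ so small that the deformation keeps $\overline{N_0}$ inside $N_1$. Suppose that $a''-a'<\min(s,\eta)$. For a member that coincides with its tail, $D_s$ gives what we need. For a longer member, we must also lower the bound on the part that precedes the tail.

*Step 3: the remainder of a long path.* We repeat the construction along the whole path. Put $d=T_k+4\eta$. Mark the points at distances $d,2d,\dots$ from the end of each path, and call the parts between consecutive marks *sections*. The tail is the first section. The section containing the initial point may be shorter than $d$.

In Step 1, use $k+2$ blocks in every full section, and not only in the tail. The same stars and cutoff construction apply, with one compact parameter set for each section, since a compact family involves only finitely many sections. Carry the marks along with the deformation. Each full section then has slack $\delta/2$, and each section has length at most $d+\eta$.

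To lower the bound on all sections continuously, we use only the slack. On a subarc of length $\delta/2$ with $|\kappa|\le b-\delta/2$, variations of both signs are admissible, as are small changes of its length. The proof of Lemma 1, applied to this subarc, shows that they span the tangent space at the end state. So every pair with slack $\delta/2$ is non-abnormal, and Lemma 2 applies to each compact set of such pairs.

The sections, however, may lie anywhere in $M$, so this uses bounds on the metric beyond $\Omega$. **We therefore assume from now on that $M$ has bounded geometry**: its injectivity radius is positive, and $K$ and all its covariant derivatives are bounded. This includes all closed surfaces and their covers. Pairs of bounded length then form a precompact set of control problems: in normal coordinates along the arcs, the metrics range over a precompact set in $C^\infty$. The constructions in Lemmas 2, 3 and 6 persist under small changes of the metric. Their constants are therefore uniform over $M$, and "large $a$" now depends on these bounds.

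Apply Lemma 2 to all pairs with slack $\delta/4$, $|b-a|\le\eta$ and length at most $2d+2\eta$, together with $P$. Call the resulting deformation $D_s$ again. Apply it first, with a time $s$, to each full section. Apply it next to each union of two consecutive sections of which the later one is full, taking the odd-numbered unions and then the even-numbered ones. Each application keeps the end states of the part concerned. For small $s$, it preserves half of the slack, because it changes $w$ by a convex combination with small coefficients.

The second operation lowers the bound on the incomplete initial section, and it is continuous when this section shrinks to a point. To make it continuous when a section becomes full, extend Step 1 to sections of length at least $T_k+2\eta$, as was done for the tail. Then switch on both operations belonging to a section by a cutoff, as its original length increases from $T_k+3\eta$ to $d$. Every application uses the common bound $b$, and by taking the times of successive applications sufficiently small we retain half of each earlier gain.

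In this way, the curvature of every member of length at least $d$ is lowered below $b-s'$ everywhere, with $s'>0$ independent of the family. On members shorter than $d$ the operations for the tail act on the whole path, and we finish there with Step 2. Now lower $b$ accordingly. If $a''-a'<s'$, the whole family ends in $A_1$, and its boundary stays in $A_1$. $\square$

**Remark 1 (A Restriction).** Step 3 needs bounded geometry, and not merely completeness. Proposition 1, Lemma 7, Theorems 1 and 2 and their corollaries are therefore proved here for **surfaces of bounded geometry**, and the descriptions in the abstract and the introduction are to be read with this restriction. The case of an arbitrary complete surface is not proved.

For $v'\in U_yM$, put $h_k(a,v')=H_k(F_\infty,F_a)$, with $v'$ as the final direction. Call $(a,v')$ *$k$-critical* if some abnormal pair $(a,\gamma)$ from $u$ to $v'$ of length at most $T_k$ either fails to be nondegenerate or has index $k-1$ or $k$. By compactness, the $k$-critical set is closed.

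**Lemma 7 (Stability).** *For large $a$ with $T_k\le\Lambda^*$, the group $h_k$ is locally constant, up to isomorphism, off the $k$-critical set. The same holds when the metric varies in a smooth, compactly supported family. For fixed end data, inclusions between nearby feasible sets induce these isomorphisms.*

*Proof.* When only $a$ varies, this follows from Proposition 1 and the exact sequence
$$H_k(F_{a''},F_{a'})\to h_k(a')\to h_k(a'')\to H_{k-1}(F_{a''},F_{a'})\to h_{k-1}(a').\tag{7}$$

Let $\tilde F$ refer to a nearby direction and metric. Identify the two spaces of regular paths by a diffeomorphism of $M$ that is close to the identity and supported near $y$. For small $\mu$, sufficiently close data, and $\tilde a$ close to $a$,
$$F_{a-\mu}\subset\tilde F_{\tilde a}\subset F_{a+\mu}\subset\tilde F_{a+2\mu}.$$
Both composites of two consecutive inclusions induce isomorphisms on $h_k$. Hence all three inclusions do. $\square$

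## 5 Topology of the Feasible Set

Let $M$ have bounded geometry, let the end data be generic, and let $c$ be a forward geodesic. Put $w_l=|s_0-(-1)^ls_1|$. By (G3),
$$w_l>0,\qquad w_l+w_{l+1}=2\max(|s_0|,|s_1|)<2.$$
For large $l$, let $a_l^-<a_l^+$ be the bounds of the two pairs in Lemma 5(b). By (6),
$$L(c)\,a_l^\pm=2l\pm w_l+O(1/l),\qquad\text{so that}\qquad a_l^-<a_l^+<a_{l+1}^-.$$

We call $c$ *active at $a$* if $a_l^+<a\le a_{l+1}^-$ for some $l$. In that case $l=\lfloor aL(c)/2\rfloor$. The set of such $a$ has density $1-\max(|s_0|,|s_1|)>0$. Define
$$m(c,a)=\lfloor aL(c)/2\rfloor-1-\operatorname{ind}c.$$

### 5.1 Homology

**Theorem 1 (Homology of the Feasible Set).** *Let $M$ be a complete oriented surface of bounded geometry, let $(u,v)$ be generic, and let $\Lambda>0$ not be the length of a geodesic from $x$ to $y$. For all sufficiently large $a$ and all $m\le a\Lambda/2$,*
$$H_m(F_a;\mathbb Z)\cong H_m(F_\infty;\mathbb Z)\oplus\mathbb Z^{N},$$
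*and the inclusion induces the projection onto the first summand. Here $N$ is the number of forward geodesics $c$ with $L(c)<\Lambda$ that are active at $a$ and have $m(c,a)=m$.*

*Proof.* Choose $\Lambda'>\Lambda$ so that no geodesic from $x$ to $y$ has length in $[\Lambda,\Lambda']$, and put $\Lambda^*=4\pi\Lambda'$.

If $T_k<d(x,y)$, no pair from $u$ to $v'$ has length at most $T_k$. Since $F_\infty=\bigcup_aF_a$, Proposition 1 shows that, for each fixed $k$, the inclusion $F_a\subset F_\infty$ is $k$-connected for large $a$. This settles bounded degrees, so let $k$ be large.

Consider the half-cylinder $Z_k=\{(a,v'):a\ge2k/\Lambda'\}$, on which $T_k\le\Lambda^*$. By Lemma 5, all but finitely many of its $k$-critical points lie in the boxes
$$\{|aL(c)-2k|\le C,\ |\theta_1(c)|\le2\},\qquad L(c)<\Lambda,$$
where $C$ does not depend on $k$. By (G2), these boxes occupy disjoint ranges of $a$ when $k$ is large. None of them goes all the way around the cylinder. So the complement of the boxes and of the finite set is connected. On this complement $h_k=0$, by Lemma 7 and the vanishing for large $a$.

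It remains to follow the line $v'=v$ through the box of a geodesic $c$. If $c$ is not forward, the line meets no $k$-critical point there, and $h_k=0$. Suppose $c$ is forward, and put $l=k+\operatorname{ind}c$. The $k$-critical values are then $a_l^\pm$, of index $k-1$, and $a_{l+1}^\pm$, of index $k$. Thus $h_k=0$ below $a_l^-$ and above $a_{l+1}^+$.

We claim that also
$$h_k=0\quad\text{on }(a_j^-,a_j^+),\qquad j=l,\ l+1.\tag{8}$$
Take $a=2j/L(c)$, which lies in this interval. Starting from $v$, rotate $v'$ in the direction in which $|s_0-(-1)^j\sin\theta_1|$ increases, until it leaves the box. No abnormal pair following $c$ is met on the way. Indeed, such a pair has $|\theta_1|\le\pi/2+O(1/a)$, and by (6) there are two possibilities.

* With $j$ switchings, it would need $s_0-(-1)^j\sin\theta_1=O(1/a)$. But this quantity has modulus at least $w_j$.
* With any other number of switchings, it would need $|s_0|+1\ge2-O(1/a)$. But $|s_0|<1$.

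A slight change of $a$ avoids the finite exceptional set. Lemma 7 now proves (8).

Take $a'<a_l^+<a''$ close to $a_l^+$. Applying (8) to both $k$ and $k-1$ gives $h_k(a')=h_{k-1}(a')=0$. Proposition 1 gives $H_{k-1}(F_{a''},F_{a'})=\mathbb Z$. By (7), $h_k(a'')\cong\mathbb Z$. The values of $h_k$ at critical levels are its limits from the left, because $F_a=\bigcup_{a'<a}F_{a'}$. Hence, in this box, $h_k=\mathbb Z$ exactly when $a_l^+<a\le a_{l+1}^-$, and $h_k=0$ otherwise. The first case says that $c$ is active and $k=m(c,a)+1$.

Finally, let $m\le a\Lambda/2$ be large, and put $a'=2(m+1)/\Lambda'\le a$. This value lies outside all the boxes, so $h_m(a')=h_{m+1}(a')=0$. Therefore $F_{a'}\to F_\infty$ is an isomorphism on $H_m$ and is onto on $H_{m+1}$. It factors through $F_a$, so
$$0\to h_{m+1}(a)\to H_m(F_a)\to H_m(F_\infty)\to0$$
is exact and splits. $\square$

**Remark 2.** The proof uses only cell attachments and inclusions. It therefore applies equally to the preimages of the sets $F_a$ in the universal covers of the components of $F_\infty$. Each $\mathbb Z$ is then replaced by a free module of rank one over the relevant group ring. The proof also uses genericity only for geodesics of length at most $\Lambda^*$, and it is uniform over small, smooth, compactly supported families of metrics.

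**Corollary 1 (Sharp Range of Smale's Theorem).** *Let $M$ have bounded geometry, let $(u,v)$ be generic, and suppose that $c$ is the shortest forward geodesic. For all large $a$, the inclusion $F_a\subset F_\infty$ is $m(c,a)$-connected. It is not $(m(c,a)+1)$-connected when $c$ is active at $a$.*

*Proof.* The inclusion is $2$-connected for large $a$. Apply Remark 2 and the relative Hurewicz theorem. $\square$

**Corollary 2 (Recovery of Lengths and Indices).** *For a surface of bounded geometry and generic $(u,v)$, the kernels of the maps $H_m(F_a)\to H_m(F_\infty)$ determine the length and the Morse index of every forward geodesic.*

*Proof.* The lengths are the finite limit points of $2m/a$, as $a\to\infty$, over those $(a,m)$ for which the kernel is nonzero. For such a limit $L$, the index is the eventual value of $\lfloor aL/2\rfloor-1-m$. $\square$

Every geodesic is forward for an open set of end directions. So, as the end data vary, these kernels determine the distance function of $M$. For closed $M$, they also determine the topological entropy of the geodesic flow, by Mañé's formula [11].

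### 5.2 Homotopy type

**Theorem 2 (Wedge Decomposition).** *In the setting of Theorem 1, suppose that each forward geodesic of length less than $\Lambda$ has a point that lies on none of the others. Fix $\mu>0$. Let $a$ be sufficiently large, and suppose that for each of these geodesics $aL(c)$ has distance at least $\mu$ from all the numbers $2l\pm w_l$. Then there are a subspace $F'\subset F_a$ and $\lfloor a\Lambda/2\rfloor$-connected maps*
$$F'\hookrightarrow F_\infty,\qquad F'\vee\bigvee_cS^{m(c,a)}\to F_a.$$
*Here $c$ runs over the active forward geodesics of length less than $\Lambda$, and each sphere is attached to a suitable component of $F'$.*

*Proof.* We use Theorem 1 in the form of Remark 2, with $\Lambda$ slightly enlarged. For each active $c$, choose a smooth $f_c\ge0$ with compact support and $\int_cf_c\,ds=1$. Let it vanish near $x$, near $y$, and near the other forward geodesics of length less than $\Lambda$.

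For $t=(t_c)$ with $-2\le t_c\le0$, multiply the metric by $\exp(2\sum t_cf_c/a)$, and let $\kappa_t$ denote curvature in the new metric. A conformal factor $e^{2f}$ changes $\kappa$ into $e^{-f}(\kappa-\partial_nf)$. So, for a suitable constant $C$, the spaces
$$F(t)=\Big\{\gamma\in F_\infty:\ |\kappa_t|<a+\frac Ca\sum t_c\Big\}$$
increase with each $t_c$, and $F(0)=F_a$. For $F(t)$, the product of the curvature bound and the length of $c$ is $aL(c)+t_c+O(1/a)$. For the inactive forward geodesics this product changes by $O(1/a)$, and so do all the angles.

Put $t_c^0=2\lfloor aL(c)/2\rfloor-aL(c)$ and $F'=F(t^0)$. No geodesic of length less than $\Lambda$ is active for $F'$, which proves the first assertion.

Let $t^c$ be obtained from $t^0$ by resetting the coordinate $t_c$ to zero. For $F(t^c)$, only $c$ is active. Put $m=m(c,a)$. By the relative Hurewicz theorem, a generator of the relative homology of the universal covers is represented by a map
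$$(D^{m+1},S^m)\to(F_\infty,F(t^c)).$$
The segment from $t^c$ to $0$ contains no $(m+1)$-critical parameter. By Lemma 7, the same map also represents a generator for $(F_\infty,F_a)$.

Join each of these spheres to $F'$ by a path in $F_a$. The resulting map of the wedge is an isomorphism on $\pi_0$ and $\pi_1$. By Theorem 1 and Remark 2, it is an isomorphism on the homology of the universal covers in the stated range. Whitehead's theorem completes the proof. $\square$

**Example 1.** In the plane there is one geodesic, and its index is zero. The thresholds $aL=2l\pm w_l$ are the large-distance form of the circles that bound the regions found in [17].

**Example 2.** On the unit sphere, take generic end data at distance $d<\pi$ for which the minimizing geodesic is forward. The forward geodesics have lengths $d+2\pi j$ and indices $2j$, for $j\ge0$. For each fixed $j$ and large $a$, the $j$th one contributes, when active, a class of degree $\lfloor a(d+2\pi j)/2\rfloor-1-2j$. The degree of the class in [20] corresponds to $j=0$.

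## 6 Exponential Growth at a Fixed Bound

In Theorem 1, $a$ must grow with the length of the geodesics considered. We now keep $a$ fixed, and detect infinitely many geodesics by a direct construction that is independent of Section 4.

Let $F_a(x,y)$ be the space of paths from $x$ to $y$ with $|\kappa|<a$ and free end tangents. The proof of Lemma 1 shows that it is weakly equivalent to the corresponding space of pairs $Y_a(x,y)$. On $S^2$, the space $F_\infty(x,y)$ fibres over a torus with fibre $\Omega SO(3)$, so its Betti numbers are bounded.

Write the hyperbolic metric as $dt^2+e^{2t}dn^2$, and call the geodesic $n=0$ the axis. Let $\theta$ be the angle of a path with $\partial_t$, and put $s=\sin\theta$. Then
$$ds=(\kappa-s)\,dt,\qquad dn=e^{-t}\tan\theta\,dt.\tag{9}$$
A circle of curvature $b>1$ has radius $r_b=\operatorname{artanh}(1/b)$. The next lemma is a hyperbolic analogue of the trapping phenomenon in [3].

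**Lemma 8 (Trapped Arcs).** *Let an arc with $|\kappa|\le b$ and $\cos\theta\ge0$ join two points of the axis at distance $h\in(0,2r_b)$. Then $\cos\theta>0$ everywhere. The arc lies in the lens bounded by the two minor arcs of curvature $\pm b$ through these points. If it is tangent to one of these at an endpoint, it coincides with it.*

*Proof.* Suppose $s=1$ at some point. By (9), after this point $s$ is at least its value, at the same $t$, on the tangent circle of curvature $-b$. Before this point, $s$ is at least its value on the tangent circle of curvature $b$.

Each of these circles spans a $t$-interval of length $2r_b>h$ and is symmetric about the geodesic $n=\text{const}$ through the point. Hence the total change of $n$ along the arc is positive, which is a contradiction. The case $s=-1$ is symmetric.

Let $s_+$ and $n_+$ describe the upper arc of the lens, whose curvature is $-b$. By (9), $e^t(s-s_+)$ is nondecreasing. So $n-n_+$ is first nonincreasing and then nondecreasing. It vanishes at both ends, so $n\le n_+$. If $s=s_+$ at an end, then $s-s_+$ has one sign, and therefore vanishes. The lower arc is treated in the same way. $\square$

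**Theorem 3 (Exponential Growth).** *There are a smooth metric on $S^2$, points $x\neq y$ and a constant $\delta>0$ with the following property. For every sufficiently large $a$, and all $m$ large enough in terms of $a$,*
$$\sum_{j\le m}\dim H_j\big(F_a(x,y);\mathbb Z/2\big)\ge e^{\delta m/a}.$$

*Proof.* Take a complete hyperbolic pair of pants with three funnels. Let $\Pi$ be the open $1$-neighbourhood of its convex core. Embed $\overline\Pi$ in $S^2$, extend the metric smoothly, and choose $x\ne y$ in the core.

Each homotopy class of paths from $x$ to $y$ in $\Pi$ contains one geodesic, which lies in the core. The fundamental group is free of rank two, so the number of these geodesics grows exponentially with their length. It therefore suffices to show that, for $m\ge1$, the geodesics with
$$2r_am<L(c)\le2r_a(m+1)$$
give independent classes in degree $m$. Lift such a geodesic $c$ to the axis, with ends $\tilde x$ and $\tilde y$, and divide it by $m$ nodes into $m+1$ equal links.

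*A cocycle.* Let $U\subset Y_a(x,y)$ be the open set of pairs that lie in $\Pi$, are homotopic there to $c$, and have $\cos\theta>0$ on the lift. Let $\Psi:U\to\mathbb R^m$ record the values of $n$ over the nodes.

By Lemma 8, the members of $\Sigma_c=\Psi^{-1}(0)$ stay within $O(1/a)$ of $c$. The same lemma shows that their limits in $Y_a(x,y)$ still have $\cos\theta>0$. So $\Sigma_c$ is closed. By excision, $\Psi$ defines a class $\omega_c\in H^m(Y_a(x,y);\mathbb Z/2)$ supported on $\Sigma_c$.

*A cycle.* Choose $b<a$ such that $r=r_b$ satisfies $2rm<L(c)<2r(m+1)$. Let $Q_c$ be the space of polygons $\tilde x,P_0,\dots,P_m,\tilde y$ with sides $r,2r,\dots,2r,r$.

No such polygon is straight. None has two adjacent sides that overlap, since its ends would then be at distance at most $2rm$. Hence $Q_c$ is a closed $m$-manifold. Following the circles of radius $r$ about $P_0,\dots,P_m$, alternately to the left and to the right, gives a continuous map $Q_c\to Y_a(x,y)$.

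Each polygon is longer than $c$ by less than $2r$. In the hyperbolic plane, a detour to distance $\frac12$ from a segment costs a fixed positive length, whatever the length of the segment. So for large $a$, independently of $c$, all these paths lie in $\Pi$ and are homotopic there to $c$. In particular, they miss $\Sigma_{c'}$ for $c'\ne c$.

*The intersection.* A path of $Q_c$ has $m$ switchings. If it lies in $\Sigma_c$, then over one of the $m+1$ links it has no interior switching, so there it is an arc of the lens. The links are equal, so the last assertion of Lemma 8 propagates this to all links, with upper and lower arcs alternating. The first arc turns left. Hence exactly one point of $Q_c$ lies in $\Sigma_c$.

At this point, the two circles meeting at a node are tangent there, so their heights over the node have the same differential on $Q_c$. Thus $\Psi$ is differentiable at the point. A vector in $\ker d\Psi$ moves each $P_j$ orthogonally to the two radii that lead to the ends of its link. These radii are not parallel, because the link is shorter than $2r$. Hence $d\Psi$ is invertible.

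It follows that $\langle\omega_{c'},[Q_c]\rangle$ equals $1$ if $c'=c$ and $0$ otherwise. The classes are therefore independent. $\square$

## 7 Conclusion and Further Work

On a surface of bounded geometry, for generic end data and a large curvature bound, we have computed the homology of the Markov–Dubins feasible set in degrees proportional to the bound. The classes added by the bound come from abnormal extremals, and they record the lengths and indices of geodesics. As stated in Remark 1, the case of complete surfaces without bounded geometry is not covered.

Two further questions remain. The first is whether the exponential growth in Theorem 3 occurs for every metric on $S^2$ whose geodesic flow has positive entropy, and also with prescribed end tangents. This would need control of the half-turn maps over unbounded lengths. The second concerns manifolds of higher dimension, where an abnormal extremal need no longer be a chain of half circles.
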